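# A Dimension-Free Convergence Rate for the Weighted Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted randomized sparse Kaczmarz method computes a sparse solution of $Ax=b$, $A\in\mathbb R^{m\times n}$, by drawing rows with probability proportional to the $p$-th power of their residuals. When $A$ has full row rank, its known convergence factor is the same as that of uniform sampling. For every matrix, we prove a strictly smaller factor that involves only as many columns as the iteration uses, and we give a tail bound for this number of columns. For matrices with boundedly many nonzero entries in each row and column, the result is a linear rate in which $m$ and $n$ do not appear. For the inexact step, its dependence on the sparsity and on the smallest singular value is optimal. Neither weighting nor shrinkage alone achieves such a rate. The rate extends to matrices with bounded absolute row and column sums exactly when $p\ge1$. For Gaussian matrices with enough rows, weighting improves the guaranteed rate by a factor close to $p+1$.

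## 1 Introduction

Consider a consistent linear system
$$Ax=b,\tag{1}$$
where $b\neq0$ and the rows $a_1^T,\dots,a_m^T$ of $A\in\mathbb R^{m\times n}$ are normalized to $\|a_i\|_2=1$. The method of Kaczmarz (1937) projects the iterate onto one equation at a time. Strohmer and Vershynin (2009) showed that, with uniformly drawn rows, the mean squared error contracts by the factor $1-\sigma_{\min}^2(A)/m$. Here $\sigma_{\min}$ is the smallest nonzero singular value.

Sparse solutions are obtained by adding the soft shrinkage $S_\lambda(x)=\max\{|x|-\lambda,0\}\operatorname{sign}(x)$ with $\lambda>0$ (Lorenz et al., 2014):
$$x_{k+1}^*=x_k^*-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x_{k+1}^*).\tag{2}$$
With uniform sampling this is the randomized sparse Kaczmarz method (RaSK). It converges to the solution $\hat x$ of
$$\min_x\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad Ax=b.\tag{3}$$
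Let $|\hat x|_{\min}$ be the smallest nonzero magnitude in $\hat x$. Let $A_J$ consist of the columns indexed by $J$, and put $\widetilde\sigma_{\min}(A)=\min\{\sigma_{\min}(A_J):A_J\ne0\}$. Schöpfer and Lorenz (2019) proved that the expected Bregman distance to $\hat x$ contracts by the factor
$$1-\frac{\widetilde\sigma_{\min}^2(A)}{2m}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.\tag{4}$$
The recent framework of Leplat et al. (2026) recovers the same factor.

No fixed sampling distribution can remove the dependence on $m$, since some equation is drawn with probability at most $1/m$. Steinerberger (2021) and Jiang et al. (2020) proposed, for $\lambda=0$, to draw row $i$ with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. We call their method WRK. Zhang et al. (2022) used this rule in (2). Their main theorem states that the resulting method, WRaSK, has the factor
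$$q=1-\frac{\widetilde\sigma_{\min}^2(A)}2\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}\cdot\inf_{Az\ne0}\frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\|Az\|_2^2}.\tag{5}$$

The infimum is at least $1/m$. It equals $1/m$ whenever $A$ has full row rank, because $Az$ can then be constant. In that case (5) coincides with (4). The experiments of Zhang et al. suggest a large gain nevertheless. On sparse nonsingular matrices of orders 300 and 700, weighted sampling took 24 and 21 iterations, while uniform sampling took about 2300 and 9100.

Can one prove a rate for WRaSK that does not deteriorate with the size of the system? We show that one can. Theorem 1 replaces (5), for every matrix, by a smaller factor governed by the number of columns that the iterates ever use, and it bounds that number. For example, suppose that each row and column of $A$ has at most $d$ nonzero entries, and let $\sigma=\min\{1,\widetilde\sigma_{\min}(A)\}$. Then the expected number of inexact steps needed to reduce the Bregman distance by a factor $\varepsilon$ is at most
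$$C\,\frac{d^3\hat s}{\sigma^4}\Big(1+\frac{4\lambda}{|\hat x|_{\min}}\Big)\ln\frac{\mathrm e}{\varepsilon}.\tag{6}$$
Here $C$ is an absolute constant. For $\lambda\ge\|\hat x\|_\infty$, the number $\hat s$ is the sparsity of $\hat x$ up to a squared logarithm of its dynamic range.

Several earlier analyses express the gain of adaptive sampling through the concentration of the current residual (Haddock and Ma, 2021; Yuan et al., 2021; Coleman, 2026). Our contribution is to prove that shrinkage keeps the residual concentrated during the whole run. The closest results of this kind that we know concern other algorithms. Fountoulakis et al. (2019) confine the iterates for $\ell_1$-regularized PageRank by using the sign structure of that problem. Fang et al. (2020) bound the working set of greedy coordinate descent for penalized problems. We know of no earlier bound like (6) for iteration (2).

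Section 2 collects the tools and Section 3 states the convergence theorems. Section 4 discusses cost, the exponent $p$ and optimality. Section 5 separates WRaSK from RaSK and WRK, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $\Gamma=\operatorname{supp}(\hat x)$, $s=|\Gamma|$, and
$$\alpha=\min\{|a_{ij}|:a_{ij}\ne0\}\le1,\qquad \beta=\max_i\|a_i\|_1\ge1.$$
We write $\mathcal R(\cdot)$ for the range, $e_j$ for the coordinate vectors and $\ln^+=\max\{\ln,0\}$.

### 2.1 Convex analysis tools

The conjugate of $f$ is $f^*=\frac12\|S_\lambda(\cdot)\|_2^2$, and $\nabla f^*=S_\lambda$. The relation $x=S_\lambda(x^*)$ is equivalent to $x^*\in\partial f(x)$, that is,
$$x^*=x+\lambda\xi,\qquad\|\xi\|_\infty\le1,\qquad\xi_j=\operatorname{sign}(x_j)\ \text{ if }x_j\ne0.$$
The optimality condition for (3) is $\partial f(\hat x)\cap\mathcal R(A^T)\ne\emptyset$.

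### 2.2 The Bregman distance

For $x^*=x+\lambda\xi\in\partial f(x)$, the Bregman distance $D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\langle x^*,\hat x-x\rangle$ satisfies
$$D_f^{x^*}(x,\hat x)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)=\tfrac12\|x-\hat x\|_2^2+\lambda\big(\|\hat x\|_1-\langle\xi,\hat x\rangle\big).\tag{7}$$
In particular it is at least $\frac12\|x-\hat x\|_2^2$.

### 2.3 The Bregman projection

Fix a row $i$ and put $r_i=\langle a_i,x\rangle-b_i$. The *inexact step* is $t=r_i$. The *exact step* minimizes $f^*(x^*-ta_i)+tb_i$ and gives the Bregman projection onto the $i$-th hyperplane. If there are several minimizers, we take the one of least absolute value. The first inequality below is due to Lorenz et al. (2014).

**Lemma 1.** *Let $\Delta$ be the decrease of (7) when $x^*$ is replaced by $x^*-ta_i$. Both steps satisfy $\Delta\ge r_i^2/2$. If $b_i=0$, the exact step also satisfies $\Delta\ge\alpha^2t^2/2$.*

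*Proof.* The function $\varphi(u)=\langle a_i,S_\lambda(x^*-ua_i)\rangle-b_i$ is piecewise linear, nonincreasing and 1-Lipschitz. By (7), $\Delta=\int_0^t\varphi$. If $r_i=0$ then $t=0$, so by symmetry we may assume $r_i>0$. The exact step is then the first positive zero of $\varphi$. Since $\varphi(u)\ge r_i-u$, both steps give $\Delta\ge r_i^2/2$.

Now let $b_i=0$ and let $t$ be exact. For $0<u<t$ we have $\varphi(u)>0$, so some $j$ with $a_{ij}\ne0$ has $|x_j^*-ua_{ij}|>\lambda$. Hence $\varphi'\le-\alpha^2$ almost everywhere on $(0,t)$. Thus $\varphi(u)\ge\alpha^2(t-u)$, and integration finishes the proof. ∎

## 3 The weighted randomized sparse Kaczmarz method

### 3.1 The sampling rule and the method

We analyze the algorithm of Zhang et al. (2022).

> **Algorithm 1 (WRaSK).** Given $0<p<\infty$, set $x_0=x_0^*=0$. For $k=0,1,\dots$:
> 1. Put $r=Ax_k-b$. If $r=0$, keep all later iterates equal to the current one.
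> 2. Draw $i_k=i$ with probability $|r_i|^p/\|r\|_p^p$.
> 3. Compute the step $t_k$ (always inexact or always exact) and update by (2).

Let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$. Put $D_k=D_f^{x_k^*}(x_k,\hat x)$ and $\Delta_k=D_k-D_{k+1}$. Then $2D_0=2\lambda\|\hat x\|_1+\|\hat x\|_2^2$. For $Ax_k\ne b$, Lemma 1 gives
$$2\,\mathbb E[\Delta_k\mid\mathcal F_k]\ge\Phi(Ax_k-b),\qquad\Phi(r):=\frac{\|r\|_{p+2}^{p+2}}{\|r\|_p^p}.\tag{8}$$
We count the columns used up to time $k$, and during the whole run, by
$$N_k=\Big|\Gamma\cup\bigcup_{l\le k}\operatorname{supp}(x_l)\Big|,\qquad N=\max_kN_k.$$

### 3.2 Restricted constants

For an integer $K\ge s$, let $\mathcal J_K$ be the family of column sets $J\supseteq\Gamma$ with $|J|\le K$. Let $\mathcal R_K$ be the set of nonzero vectors in $\bigcup_{J\in\mathcal J_K}\mathcal R(A_J)$. Define
$$\sigma_K=\min_{J\in\mathcal J_K}\sigma_{\min}(A_J),\qquad\omega_K=\inf_{r\in\mathcal R_K}\frac{\Phi(r)}{\|r\|_2^2},\qquad q_K=1-\sigma_K^2\,\omega_K\,\frac{|\hat x|_{\min}}{|\hat x|_{\min}+4\lambda}.$$

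The bound on $N$ uses a condition number $\chi_K$ and a set $\Gamma_0$, which depend on the step. Let $U_K$ be the set of vectors in $\{0,\pm1\}^n$ with at most $K$ nonzero entries.

- For the inexact step,
$$\chi_K=\frac{\max_{u\in U_K}\|Au\|_{p+2}}{\sigma_K\sqrt K}\ \sup_{r\in\mathcal R_K}\frac{\|r\|_2}{\|r\|_{p+2}},\qquad\Gamma_0=\Gamma.$$
- For the exact step,
$$\chi_K=\frac{\beta}{\alpha\,\sigma_K\sqrt{K\omega_K}},\qquad\Gamma_0=\Gamma\cup\bigcup_{i:\,b_i\ne0}\operatorname{supp}(a_i).$$

Finally, define
$$\hat s=\left(\frac{\sqrt{2D_0}}\lambda+4\sqrt s+2\sqrt s\,\ln^+\frac{D_0}{2\lambda s|\hat x|_{\min}}\right)^2.$$
Always $\hat s\ge16s$. If $\lambda\ge\|\hat x\|_\infty$, then $D_0\le\frac32\lambda s\|\hat x\|_\infty$, and therefore
$$\hat s\le s\Big(6+2\ln\frac{\|\hat x\|_\infty}{|\hat x|_{\min}}\Big)^2.$$

### 3.3 Convergence analysis

The following lemma compares the Bregman distance with the residual. Part (i) is a restricted and slightly sharper form of the error bound of Schöpfer and Lorenz (2019); see also Lai and Yin (2013). Part (ii) will control how far $x_k^*$ travels.

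**Lemma 2.** *Let $x^*\in\mathcal R(A^T)$ and $x=S_\lambda(x^*)$, with $|\Gamma\cup\operatorname{supp}(x)|\le K$. Suppose $D=D_f^{x^*}(x,\hat x)>0$, and put $R=\|Ax-b\|_2/\sigma_K$. Then*

*(i) $2D\le(1+4\lambda/|\hat x|_{\min})R^2$;*

*(ii) $1/R\le h(D)$, where*
$$h(u)=\frac1{\sqrt{2u}}+\min\left\{\sqrt{\frac{2\lambda}{|\hat x|_{\min}\,u}},\ \frac{2\lambda\sqrt s}{u}\right\}.$$

We can now state the main result. It is proved, together with Lemma 2, in Appendix A.

**Theorem 1 (Arbitrary matrices).** *Let $0<p<\infty$, and run Algorithm 1 with either step.*

*(a) We have $\mathbb E[D_{k+1}\mid\mathcal F_k]\le q_{N_k}D_k$. For every $K\ge s$,*
$$\mathbb E\big[\|x_k-\hat x\|_2^2\,\mathbf 1_{\{N\le K\}}\big]\le q_K^k\big(2\lambda\|\hat x\|_1+\|\hat x\|_2^2\big).$$
*Moreover $0<q_K\le q_n<q$, where $q$ is the factor (5).*

*(b) For every $K\ge2|\Gamma_0|$,*
$$\mathbb P(N>K)\le\exp\left(1-\frac{\sqrt{K/\hat s}}{13(1+\chi_K)}\right).$$

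*(c) Let $0<\delta<1/2$. If $K\ge2|\Gamma_0|$ and $K\ge169(1+\chi_K)^2\hat s\ln^2(\mathrm e/\delta)$, then with probability at least $1-2\delta$,*
$$N\le K\quad\text{and}\quad\|x_k-\hat x\|_2^2\le\delta^{-1}q_K^k\big(2\lambda\|\hat x\|_1+\|\hat x\|_2^2\big)\ \text{ for all }k.\tag{9}$$

**Remark 1.** Since $N\le n$ always holds, the case $K=n$ of part (a) already improves (5) on every instance. The main gain comes from part (b), which can allow $K$ far below $n$.

We next evaluate the constants for two classes of matrices. The first has sparse or decaying columns. We use the convention $0^0=0$.

**Theorem 2 (Dimension-free rate).** *Let $0\le\theta\le1$, let $p>0$ with $p\ge\theta$, and let $0<\sigma\le\min\{1,\sigma_s\}$. Put*
$$\eta=\max_j\sum_i|a_{ij}|^\theta,\qquad d=\Big(\frac\eta{\sigma^\theta}\Big)^{2/(2-\theta)},\qquad\kappa=\begin{cases}\beta\sqrt d/\sigma&\text{(inexact step)},\\ \beta\sqrt d/(\alpha\sigma)&\text{(exact step)}.\end{cases}$$

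*(a) Let $0<\delta<1/2$ and $K=\lceil676\,\kappa^2\hat s\ln^2(\mathrm e/\delta)\rceil$. If $\sigma_K\ge\sigma$, then (9) holds with probability at least $1-2\delta$, and*
$$q_K\le1-\frac{\sigma^2}{677\,d\,\kappa^2\hat s\ln^2(\mathrm e/\delta)}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+4\lambda}.$$

*(b) For $0<\varepsilon<1$ let $k_\varepsilon=\min\{k:D_k\le\varepsilon D_0\}$. If $\sigma_n\ge\sigma$, then, with an absolute constant $C$,*
$$\mathbb E\,k_\varepsilon\le C\,\frac{d\,\kappa^2\hat s}{\sigma^2}\Big(1+\frac{4\lambda}{|\hat x|_{\min}}\Big)\ln\frac{\mathrm e}\varepsilon.$$

The proof is in Appendix B.

**Remark 2.** The choice $\sigma=\min\{1,\widetilde\sigma_{\min}(A)\}$ always meets the conditions on $\sigma$. For $\theta=0$, the number $d$ is the largest number of nonzero entries in a column, and every $p>0$ is allowed. If the rows also have at most $d$ nonzero entries, then $\beta^2\le d$, which gives (6). For $\theta=1$ and the inexact step, the matrix may be dense, and only its absolute row and column sums and $\sigma$ enter.

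The second class consists of Gaussian matrices with normalized rows.

**Theorem 3 (Gaussian case).** *For $p>0$ and $0<\varepsilon<1$ there is a constant $C(p,\varepsilon)$ with the following property. Let the rows of $A$ be independent and uniform on the unit sphere, let $1\le K\le n$, and suppose*
$$m\ge C(p,\varepsilon)\big(K\ln(\mathrm en)\big)^{1+p/2}.$$
*With probability at least $1-(\mathrm en)^{-K}$ over $A$, the following holds for all $b$, $\lambda$ and $0<\delta<1/2$ with $1521\,\hat s\ln^2(\mathrm e/\delta)\le K$. Algorithm 1 with the inexact step satisfies (9) with probability at least $1-2\delta$, and*
$$q_K\le1-(1-\varepsilon)\,\frac{p+1}{n+p}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+4\lambda}.$$

The proof is in Appendix C.

**Remark 3.** For $m\le n$, these matrices have full row rank almost surely, so (5) does not improve with $p$. Also $\widetilde\sigma_{\min}^2(A)/m\le1/n$, as one sees from the shortest column. When $n/m$ tends to a constant above one, $\widetilde\sigma_{\min}(A)$ is even exponentially small (Shmalo, 2026). Theorem 3 avoids this quantity and gains a factor of about $p+1$ over $1/n$.

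## 4 Some remarks about the new rate

### 4.1 Time complexity

Suppose that the normalized matrix has at most $d\ge2$ nonzero entries in each row and column and can be accessed by rows and by columns. Suppose also that $b$ is given as a list of its at most $ds$ nonzero entries.

One iteration changes at most $d$ entries of $x_k^*$ and $x_k$, and at most $d^2$ residuals. During the whole run, at most $dN$ residuals and $d^2N$ entries of $x_k^*$ are ever nonzero. Store these in balanced search trees, with subtree sums of $|r_i|^p$ for sampling. Nutini et al. (2016) maintain sparse residuals in a similar way for greedy Kaczmarz.

An iteration with either step then costs $O(d^2\log(dN))$ operations. Under Theorem 2(a), both the total work and the working memory are therefore independent of $m$ and $n$.

### 4.2 The effect of the parameter $p$

The bounds of Theorem 2 are uniform in $p\ge\theta$. This range cannot be enlarged.

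**Proposition 1.** *Let $0<p<\theta\le1$ and $m\ge2$. There is an $m\times m$ system with $\eta\le2$, $\beta\le\sqrt2$, $\sigma_n\ge\frac12$, $\hat x=e_1$ and $\lambda=1$ on which the inexact method satisfies*
$$\mathbb P(x_k=0)\ge\tfrac12\qquad\text{for all }k\le\tfrac14m^{1-p/\theta}.$$

*Proof.* Put $c=\frac12m^{-1/\theta}$, $a_1=e_1$, and $a_i=ce_1+\sqrt{1-c^2}\,e_i$ for $i\ge2$. The bounds on $\eta$ and $\beta$ are immediate. Every singular value is at least $\sqrt{1-c^2}-c\sqrt m\ge\frac12$. Let $b=Ae_1$.

While $x_k=0$, a step on a row $i\ge2$ moves $x_k^*$ by $c\le1/(2m)$. So during the first $m$ steps, $x_k$ remains zero until row 1 is drawn. At each such step, row 1 has probability $1/(1+(m-1)c^p)\le2m^{p/\theta-1}$. A union bound gives the claim. ∎

### 4.3 Optimality in the sparsity and the singular value

Bound (6) has $s/\sigma^4$ where (4) gives $m/\sigma^2$. The fourth power is unavoidable in a bound that does not involve $m$.

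**Proposition 2.** *Let $s,L\ge1$ be integers and $\sigma=4^{-L}/9$. There is a system with at most five nonzero entries in each row and column, $\sigma_n\ge\sigma$, $\lambda=1/32$, and a solution with $s$ nonzero entries equal to one, that has the following property. For the inexact step and any sequence of rows,*
$$\|x_k-\hat x\|_2\le\tfrac13\|\hat x\|_2\quad\Longrightarrow\quad k\ge\frac{s}{(22\sigma)^4}.$$

The proof is in Appendix D. Here $\hat s=O(s)$, and $D_k\le D_0/18$ implies the stated accuracy. Hence (6) is attained up to an absolute constant at $\varepsilon=1/18$.

## 5 Comparison of Kaczmarz variants

The next example shows that weighting and shrinkage are both needed.

Number the $n=2^{L+1}-1$ nodes of a complete binary tree so that node $i$ has children $2i$ and $2i+1$. Put $(Qz)_i=\frac12(z_{2i}+z_{2i+1})$ at internal nodes and $(Qz)_i=0$ at leaves. Let $A$ be $I-Q$ with normalized rows, and let $b=Ae_1$.

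**Proposition 3.** *For $0<\varepsilon<1$, the number of iterations needed to reach $\|x_k-e_1\|_2\le\varepsilon$ is as follows.*

| Method | Iterations |
|---|---|
| RaSK, any $\lambda$, either step | more than $n/2$, with probability at least $1/2$ |
| WRK, or any other row rule with $\lambda=0$ | at least $\min\{n/4,\ 1/(100\varepsilon^2)\}$ |
| WRaSK, $\lambda=1$, any $p>0$, either step | at most $C\ln(\mathrm e/\varepsilon)$ in expectation, $C$ absolute |

*Proof.* We have $\|Q\|_2\le1/\sqrt2$, so every singular value of $A$ is at least $\sqrt{2/3}\,(1-1/\sqrt2)>1/5$. Thus $\hat x=e_1$. Each column has at most two nonzero entries, $\beta\le\sqrt3$ and $\alpha\ge1/\sqrt6$. The last line of the table now follows from Theorem 2(b) with $\theta=0$.

Only $b_1$ is nonzero, so RaSK stays at zero until it draws row 1. This gives the first line.

For $\lambda=0$ we have $x_k=(I-Q)^Ty$, where $y$ has at most $k$ nonzero entries. Also $e_1=(I-Q)^T\hat y$, where $\hat y$ equals $2^{-l}$ on level $l$. For $1\le k\le n/4$, choose the level with $2k\le2^l<4k$. The vector $y$ vanishes on at least half of this level, so $\|y-\hat y\|_2^2\ge2^{-l-1}>1/(8k)$. Hence
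$$\|x_k-e_1\|_2\ge(1-1/\sqrt2)\|y-\hat y\|_2>\frac1{10\sqrt k},$$
which gives the second line. ∎

## 6 Conclusion

We have improved the convergence factor of WRaSK for every matrix and bounded the number of columns that its iterates use. For sparse matrices this gives a linear rate free of the dimensions, which neither RaSK nor WRK has.

The numerical constants are large, so the bound on $N$ is informative only for large systems. For the exact step, that bound depends on the smallest nonzero entry of $A$ and says nothing about dense matrices. We have treated consistent systems only. Whether the number of used columns can be controlled for noisy data is left open.

## Appendix A. Proofs of Lemma 2 and Theorem 1

### Proof of Lemma 2

We use the projection argument behind the error bound of Hoffman (1952). Write $x^*=A^Ty=x+\lambda\xi$, $z=x-\hat x$ and $I=\Gamma\cup\operatorname{supp}(x)$. Consider the polyhedron of all $y'$ with
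$$(A^Ty')_j=\hat x_j+\lambda\operatorname{sign}(\hat x_j)\quad(j\in\Gamma),\qquad\operatorname{sign}(x_j)(A^Ty')_j\le\lambda\quad(j\in I\setminus\Gamma).$$
It is nonempty by the optimality of $\hat x$. Let $\hat y$ be the projection of $y$ onto it, and let $J$ index the constraints that hold with equality at $\hat y$. Then $J\in\mathcal J_K$. The vector $y-\hat y$ lies in the normal cone at $\hat y$, hence in $\mathcal R(A_J)$. With $w=A^T(y-\hat y)$ we obtain
$$\|y-\hat y\|_2\le\|w_J\|_2/\sigma_K.$$

For $j\in I\setminus\Gamma$ we have $w_jz_j\ge z_j^2$. For $j\in J\setminus\Gamma$ we have $w_j=z_j$.

For $j\in\Gamma$ put $v_j=1-\xi_j\operatorname{sign}(\hat x_j)\in[0,2]$, so that $w_j=z_j-\lambda v_j\operatorname{sign}(\hat x_j)$. If $v_j>0$, then $x_j\hat x_j\le0$. In that case $z_j$ has the sign opposite to $\hat x_j$, and $|z_j|\ge|\hat x_j|$. So for all $j\in\Gamma$,
$$w_jz_j=|w_j||z_j|,\qquad|w_j|=|z_j|+\lambda v_j\le\gamma|z_j|,\qquad\gamma:=1+\frac{2\lambda}{|\hat x|_{\min}}.$$

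Define $G=\|z\|_2^2+\lambda\sum_{j\in\Gamma}v_j|z_j|$. By (7), $D=\frac12\|z\|_2^2+\lambda\sum_{j\in\Gamma}v_j|\hat x_j|$. Since $z$ is supported in $I$,
$$D+\tfrac12\|z\|_2^2\le G\le\langle w,z\rangle=\langle y-\hat y,Ax-b\rangle\le\|w_J\|_2R.\tag{10}$$

(i) We have $\|w_J\|_2^2\le\gamma\sum_{j\in J}|w_j||z_j|\le\gamma G$, so (10) gives $G\le\gamma R^2$. Also $G\le\gamma\|z\|_2^2$. Therefore
$$2D\le2G-\|z\|_2^2\le(2-1/\gamma)G\le(2\gamma-1)R^2.$$

(ii) We have $\|w_J\|_2\le\|z\|_2+\lambda\|v\|_2$. By (10), $G\ge D$ and $G\ge\sqrt{2D}\,\|z\|_2$. Hence
$$\frac1R\le\frac{\|w_J\|_2}G\le\frac1{\sqrt{2D}}+\frac{\lambda\|v\|_2}D.$$
It remains to use $\|v\|_2^2\le4s$ and $\|v\|_2^2\le2\sum_jv_j\le2D/(\lambda|\hat x|_{\min})$. ∎

### Proof of Theorem 1(a)

Suppose $N_k\le K$ and $D_k>0$. By Lemma 2 the residual $r=Ax_k-b$ is nonzero, so $r\in\mathcal R_K$. With $R_k=\|r\|_2/\sigma_K$, inequality (8) gives
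$$2\,\mathbb E[\Delta_k\mid\mathcal F_k]\ge\Phi(r)\ge\sigma_K^2\omega_KR_k^2.\tag{11}$$
Lemma 2(i) now yields $\mathbb E[D_{k+1}\mid\mathcal F_k]\le q_KD_k$. This also holds when $D_k=0$. Taking $K=N_k$ proves the first claim.

Choose $J$ attaining $\sigma_K$ and a corresponding unit right singular vector $z$. Since the rows have unit norm,
$$\sigma_K^2\omega_K\le\Phi(A_Jz)\le\|A_Jz\|_\infty^2\le1.\tag{12}$$
Thus $q_K>0$. Both $\sigma_K$ and $\omega_K$ are nonincreasing in $K$ and constant for $K\ge n$. Moreover $\sigma_n\ge\widetilde\sigma_{\min}(A)$, and $\omega_n$ is the infimum in (5). Since $|\hat x|_{\min}+4\lambda<2(|\hat x|_{\min}+2\lambda)$, we get $q_K\le q_n<q$.

Because $N_k$ is nondecreasing, the sequence
$$q_K^{-k}D_k\mathbf 1_{\{N_k\le K\}}\tag{13}$$
is a nonnegative supermartingale starting at $D_0$. The bound in expectation follows from $\|x_k-\hat x\|_2^2\le2D_k$ and $N_k\le N$. ∎

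### Proof of Theorem 1(b) and (c)

A column is used only after its coordinate of $x_k^*$ has moved a distance $\lambda$. We show that the total decrease of $D_k$ pays for only a limited amount of such movement. Bounding a path length through an error bound is the idea of Łojasiewicz; see Bolte et al. (2017). Step 3 is the stopping argument of John and Nirenberg (1961).

Put
$$T=\inf\{k:N_k>K\},\qquad H=\lambda\sqrt{\hat s},\qquad\Lambda=(1+\chi_K)\sqrt K\,H.$$
Then $\{N>K\}=\{T<\infty\}$. Steps with $D_k=0$ do not move the iterate and are omitted from all sums.

**Step 1: a bound along every path.** The function $h$ is decreasing, so $h(D_k)\Delta_k\le\int_{D_{k+1}}^{D_k}h$. In the minimum defining $h$, use the first term for $u\le2\lambda s|\hat x|_{\min}$ and the second term for larger $u$. This gives
$$\sum_kh(D_k)\Delta_k\le\int_0^{D_0}h\le\sqrt{2D_0}+4\lambda\sqrt s+2\lambda\sqrt s\ln^+\frac{D_0}{2\lambda s|\hat x|_{\min}}=H.\tag{14}$$
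In particular $\sqrt{2D_0}\le H$.

**Step 2: the expected displacement.** Let $\|w\|_{(K)}=\max_{u\in U_K}\langle w,u\rangle$ be the sum of the $K$ largest magnitudes in $w$. This norm is monotone in those magnitudes and is at most $\min\{\|w\|_1,\sqrt K\|w\|_2\}$.

For $k\le l\le\infty$, put $\rho(k,l)=\|w\|_{(K)}$, where
$$w_j=\sup_{k\le k'\le l}|x^*_{k',j}-x^*_{k,j}|\quad(j\notin\Gamma_0),\qquad w_j=0\quad(j\in\Gamma_0).$$
Then $\rho(k,l)\le\rho(k,k')+\rho(k',l)$ for $k\le k'\le l$. We claim that for all $k$ and $k_0$,
$$\rho(k,k+1)\le\Lambda,\qquad\mathbb E[\rho(k_0,T)\mid\mathcal F_{k_0}]\le2\Lambda\quad\text{on }\{k_0\le T\}.\tag{15}$$

*Inexact step.* Lemma 1 gives $\sum_kt_k^2\le2D_0\le H^2$. Hence $\rho(k,k+1)\le\sqrt K|t_k|\le\Lambda$.

For $k<T$ let $r=Ax_k-b$ and
$$g_k=\mathbb E[t_ka_{i_k}\mid\mathcal F_k]=\frac1{\|r\|_p^p}\sum_i|r_i|^pr_ia_i.$$
For $u\in U_K$, Hölder's inequality gives
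$$\langle g_k,u\rangle\le\frac{\|r\|_{p+2}^{p+1}\|Au\|_{p+2}}{\|r\|_p^p}=\Phi(r)\frac{\|Au\|_{p+2}}{\|r\|_{p+2}}\le\chi_K\sqrt K\,\frac{\Phi(r)}{R_k}.$$
By (11) and Lemma 2(ii),
$$\|g_k\|_{(K)}\le2\chi_K\sqrt K\,\mathbb E[h(D_k)\Delta_k\mid\mathcal F_k].\tag{16}$$

The process $M_l=\sum_{k_0\le k<\min\{l,T\}}(t_ka_{i_k}-g_k)$ is a martingale. Doob's $L^2$ inequality, applied to each coordinate, gives
$$\mathbb E\Big[\sum_j\sup_lM_{l,j}^2\,\Big|\,\mathcal F_{k_0}\Big]\le4\,\mathbb E\Big[\sum_{k\ge k_0}t_k^2\,\Big|\,\mathcal F_{k_0}\Big]\le4H^2.$$
Furthermore,
$$\rho(k_0,T)\le\sum_{k_0\le k<T}\|g_k\|_{(K)}+\sqrt K\Big(\sum_j\sup_lM_{l,j}^2\Big)^{1/2}.$$
By (14) and (16), the first term has conditional expectation at most $2\chi_K\sqrt KH$. The second has conditional expectation at most $2\sqrt KH$. This proves (15).

*Exact step.* Coordinates outside $\Gamma_0$ move only when $b_{i_k}=0$. Lemma 1 therefore gives
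$$\rho(k,k+1)\le\frac\beta\alpha\sqrt{2\Delta_k}=\chi_K\sqrt K\,\sigma_K\sqrt{\omega_K}\,\sqrt{2\Delta_k}.$$
By (12) this is at most $\Lambda$. For $k<T$, Jensen's inequality, (11) and Lemma 2(ii) give
$$\mathbb E\big[\sqrt{2\Delta_k}\mid\mathcal F_k\big]\le\frac{2\,\mathbb E[\Delta_k\mid\mathcal F_k]}{\sqrt{2\,\mathbb E[\Delta_k\mid\mathcal F_k]}}\le\frac{2\,\mathbb E[h(D_k)\Delta_k\mid\mathcal F_k]}{\sigma_K\sqrt{\omega_K}}.$$
Summing over $k_0\le k<T$ and using (14) proves (15).

**Step 3: the tail bound.** Put $\tau_0=0$. If $\tau_l<\infty$, let $\tau_{l+1}$ be the first integer $k$ with $\tau_l<k\le T$ and $\rho(\tau_l,k)>2\mathrm e\Lambda$. If there is no such integer, or if $\tau_l=\infty$, put $\tau_{l+1}=\infty$.

These are stopping times. Applying (15) and Markov's inequality on each event $\{\tau_l=k_0\}$ gives, by induction,
$$\mathbb P(\tau_l<\infty)\le\mathrm e^{-l}.$$

Suppose $T<\infty$. At least $K+1-|\Gamma_0|>K/2$ coordinates outside $\Gamma_0$ have satisfied $|x^*_{k,j}|>\lambda$ for some $k\le T$. Since $x_0^*=0$, it follows that $\rho(0,T)>\lambda K/2$.

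If in addition $\tau_l=\infty$, then $[0,T]$ splits into at most $l$ intervals, on each of which $\rho\le(2\mathrm e+1)\Lambda<6.5\Lambda$. Hence
$$l>\frac{\lambda K}{13\Lambda}=\frac{\sqrt{K/\hat s}}{13(1+\chi_K)}.$$
Let $l$ be the integer part of the right-hand side. Then $T<\infty$ forces $\tau_l<\infty$, which proves (b).

Under the assumptions of (c), part (b) gives $\mathbb P(N>K)\le\delta$. By the maximal inequality for nonnegative supermartingales, the sequence (13) ever exceeds $D_0/\delta$ with probability at most $\delta$. Outside these two events, (9) holds. ∎

## Appendix B. Proof of Theorem 2

Put $\kappa_0=\beta\sqrt d/\sigma$. Since $|a_{ij}|\le1$, every absolute column sum is at most $\eta$. Schur's bound gives $\sigma^2\le\|A\|_2^2\le\beta\eta$. Therefore
$$\kappa_0^2=\Big(\frac{\beta^{2-\theta}\eta}{\sigma^2}\Big)^{2/(2-\theta)}\ge\frac{\beta\eta}{\sigma^2}\ge\max\{1,\beta\eta\}.\tag{17}$$

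Fix any $K\ge s$ with $\sigma_K\ge\sigma$. Let $r\in\mathcal R_K$ with $\|r\|_2=1$, and write $r=A_Jz$ with $|J|\le K$ and $\|z\|_2\le1/\sigma$. Subadditivity of $|\cdot|^\theta$ and Hölder's inequality give
$$\sum_i|r_i|^\theta\le\eta\sum_j|z_j|^\theta\le\eta K^{1-\theta/2}\sigma^{-\theta}=(dK)^{1-\theta/2}.$$

The function $F(u)=\ln\sum_{r_i\ne0}|r_i|^u$ is convex, and $F(2)=0$. By the last display, its chord over $[\theta,2]$ has slope at least $-\frac12\ln(dK)$. Since $p\ge\theta$, the same is true of its chords over $[p,p+2]$ and $[2,p+2]$. Thus
$$\omega_K\ge\frac1{dK},\qquad\|r\|_{p+2}^{p+2}\ge(dK)^{-p/2}.\tag{18}$$

For $u\in U_K$ we have $\|Au\|_\infty\le\beta$ and $\sum_i|(Au)_i|^\theta\le\eta K$. Hence
$$\|Au\|_{p+2}^{p+2}\le\beta^{p+2-\theta}\eta K=\beta^{p+2}\kappa_0^{-\theta}dK\le\beta^{p+2}dK.$$
Together with (18), this gives $\chi_K\le\kappa$ for both steps.

The vector $b$ has at most $s\eta\alpha^{-\theta}$ nonzero entries, and each row has at most $\beta/\alpha$. For the exact step, (17) therefore gives $|\Gamma_0|\le s+s\beta\eta/\alpha^2\le2s\kappa^2$. So $2|\Gamma_0|\le\kappa^2\hat s$ for both steps. Theorem 1 and (18) now yield
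$$\mathbb P(N>K)\le\exp\Big(1-\frac{\sqrt{K/\hat s}}{26\kappa}\Big),\qquad q_K\le1-\frac cK,\qquad c:=\frac{\sigma^2}d\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+4\lambda}.\tag{19}$$
The tail bound holds trivially for $0\le K<2|\Gamma_0|$, since its right-hand side then exceeds one.

(a) The stated $K$ satisfies the conditions of Theorem 1(c) and is at most $677\kappa^2\hat s\ln^2(\mathrm e/\delta)$. The claim follows from (19).

(b) Now (19) holds for every $K\ge s$. Summing the tail bound gives $\mathbb EN^2\le C(\kappa^2\hat s)^2$. By Theorem 1(a),
$$Y_k=\frac{D_k}{D_0}\exp\Big(c\sum_{l<k}\frac1{N_l}\Big)$$
is a nonnegative supermartingale with $Y_0=1$. Hence $\zeta=\ln\sup_kY_k\ge0$ satisfies $\mathbb P(\zeta>u)\le\mathrm e^{-u}$, and so $\mathbb E\zeta^2\le2$.

For all $k$ we have $D_k\le D_0\exp(\zeta-ck/N)$. Also $c\le N$, because $q_N>0$. Therefore
$$k_\varepsilon\le1+\frac Nc\Big(\zeta+\ln\frac1\varepsilon\Big)\le\frac Nc\Big(\zeta+\ln\frac{\mathrm e}\varepsilon\Big).$$
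The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3

We first prove a restricted isometry property in several $\ell_u$ norms, of the kind studied by Jacques et al. (2011). Here $c,C>0$ depend only on $p$ and $\varepsilon$. Put $\nu=2/(p+2)$.

For a unit vector $z$ let $Y=\sqrt n\langle a_1,z\rangle$ and $\mu_u=\mathbb E|Y|^u$. Writing a Gaussian vector as the product of its length and its direction gives
$$\mu_2=1,\qquad\frac{\mu_{u+2}}{\mu_u}=\frac{n(u+1)}{n+u}.$$
The even moments of $Y$ are thus at most those of a standard normal variable, so $\mathbb E\,\mathrm e^{Y^2/4}\le\sqrt2$.

Fix $u\in\{p,2,p+2\}$ and let $X=|Y|^u$. Then $\mathbb EX^2\le C$, and $\mu_u\ge c$ by the Paley–Zygmund inequality. Let $\bar X$ be the mean of $m$ independent copies of $X$.

*Lower tail.* Chernoff's bound with $\mathrm e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb P(\bar X<(1-\varepsilon/8)\mu_u)\le\mathrm e^{-cm}$.

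*Upper tail.* Let $\tilde X=\min\{X,m\}$ and $t=c_0m^{\nu-1}$ with $0<c_0\le1/8$. Then $t\tilde X\le c_0X^\nu\le(1+Y^2)/8$. From $\mathrm e^x\le1+x+x^2\mathrm e^x$ for $x\ge0$ we get $\mathbb E\,\mathrm e^{t\tilde X}\le\exp(t\mu_u+Ct^2)$. For small $c_0$, the mean of the truncated copies therefore exceeds $(1+\varepsilon/8)\mu_u$ with probability at most $\mathrm e^{-cm^\nu}$. Truncation changes some copy with probability at most $\sqrt2\,m\,\mathrm e^{-m^\nu/4}$.

Altogether,
$$\mathbb P\big(|\bar X-\mu_u|>\varepsilon\mu_u/8\big)\le C\mathrm e^{-cm^\nu}.$$

Apply this bound on $\varepsilon_0$-nets of the unit spheres of all $K$-dimensional coordinate subspaces. These nets have at most $(3n/\varepsilon_0)^K$ points in total. The map $z\mapsto\|Az\|_u^{\min\{1,u\}}$ is subadditive and homogeneous of degree $\min\{1,u\}$. On each sphere, it therefore differs from its value at a nearest net point by at most $\varepsilon_0^{\min\{1,u\}}$ times its supremum.

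Choose $\varepsilon_0$ small and then $C(p,\varepsilon)$ large. With probability at least $1-(\mathrm en)^{-K}$, all $K$-sparse unit vectors $z$ and all three exponents satisfy
$$1-\frac\varepsilon4\le\frac{\|Az\|_u^u}{m\mu_un^{-u/2}}\le1+\frac\varepsilon4.$$
On this event, for any support $\Gamma$ with $|\Gamma|\le K$,
$$\sigma_K^2\omega_K\ge\Big(\frac{1-\varepsilon/4}{1+\varepsilon/4}\Big)^2\frac{\mu_{p+2}}{n\mu_p}\ge(1-\varepsilon)\frac{p+1}{n+p},\qquad\chi_K\le\Big(\frac{1+\varepsilon/4}{1-\varepsilon/4}\Big)^{\frac12+\frac1{p+2}}\le2.$$
Since $169\cdot3^2=1521$ and $\hat s\ge16s$, Theorem 1(c) applies. ∎

## Appendix D. Proof of Proposition 2

Take a complete 4-ary tree with root $o$ and levels $0,\dots,2L$. Put $c_l=3/16$ for $1\le l\le L$ and $c_l=1/3$ for $L<l\le2L$. Define a matrix $B$ with one column for each node and with the following rows:

- $(e_j-c_le_{j'})^T/\sqrt{1+c_l^2}$ for each node $j$ on a level $l\ge1$, where $j'$ is the parent of $j$;
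- $e_j^T$ for each leaf $j$.

Each row has at most two nonzero entries and each column at most five.

**A test vector.** Define $v_o=1$ and $v_j=c_lv_{j'}$. Each of the $16^L$ leaves has the value $16^{-L}$, so $\|Bv\|_\infty=16^{-L}=81\sigma^2$. The entries on level $l$ sum to $(3/4)^{\min\{l,2L-l\}}$, and their squares sum to at most $(4/9)^l$. Hence $\|v\|_1\le8$ and $\|v\|_2\le3/2$.

**The smallest singular value.** Write any $z$ as $z_ov+w$, where $w_o=0$. Let $(Pw)_j=c_lw_{j'}$ and $(Pw)_o=0$. Then $\|P\|_2\le2/3$, and the rows of the first kind give
$$\tfrac13\|w\|_2\le\|w-Pw\|_2\le\sqrt{10/9}\,\|Bz\|_2.$$
Thus $\|w\|_2\le4\|Bz\|_2$. Restricting $z_ov=z-w$ to the leaves gives $4^{-L}|z_o|\le5\|Bz\|_2$. Consequently
$$\|z\|_2\le(7.5\cdot4^L+4)\|Bz\|_2\le\|Bz\|_2/\sigma.$$

**The lower bound.** Let $A$ be block diagonal with $s$ copies of $B$. It has full column rank and $\sigma_n\ge\sigma$. Let $\hat x$ be one at the roots and zero elsewhere, and put $b=A\hat x$. Let $V$ consist of $s$ copies of $v$.

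If $\|x_k-\hat x\|_2\le\sqrt s/3$, then
$$\langle x_k^*,V\rangle\ge\langle\hat x,V\rangle-\|x_k-\hat x\|_2\|V\|_2-\lambda\|V\|_1\ge s-\frac s2-\frac s4=\frac s4.$$
On the other hand, Lemma 1 gives $\sum_lt_l^2\le2D_0\le2s$ for any sequence of rows. Hence
$$\langle x_k^*,V\rangle\le\|AV\|_\infty\sum_{l<k}|t_l|\le81\sigma^2\sqrt{2ks}.$$
Comparing the two bounds gives $k\ge s/(32\cdot81^2\sigma^4)\ge s/(22\sigma)^4$. ∎

## References

Bolte J, Nguyen TP, Peypouquet J, Suter BW (2017) From error bounds to the complexity of first-order descent methods for convex functions. Math Program 165.

Coleman E (2026) Residual-weighted randomized Jacobi: sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232.

Fang H, Fan Z, Sun Y, Friedlander MP (2020) Greed meets sparsity: understanding and improving greedy coordinate descent for sparse optimization. Proc AISTATS.

Fountoulakis K, Roosta-Khorasani F, Shun J, Cheng X, Mahoney MW (2019) Variational perspective on local graph clustering. Math Program 174.

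Haddock J, Ma A (2021) Greed works: an improved analysis of sampling Kaczmarz–Motzkin. SIAM J Math Data Sci 3.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Nat Bur Standards 49.

Jacques L, Hammond DK, Fadili JM (2011) Dequantizing compressed sensing: when oversampling and non-Gaussian constraints combine. IEEE Trans Inf Theory 57.

Jiang Y, Wu G, Jiang L (2020) A Kaczmarz method with simple random sampling for solving large linear systems. arXiv:2011.14693.

John F, Nirenberg L (1961) On functions of bounded mean oscillation. Comm Pure Appl Math 14.

Kaczmarz S (1937) Angenäherte Auflösung von Systemen linearer Gleichungen. Bull Int Acad Polon Sci Lett A 35.

Lai MJ, Yin W (2013) Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. SIAM J Imaging Sci 6.

Leplat V, Dong Z, Yin J (2026) A unified framework for randomized row-action methods for structured data fitting and constraint geometry. arXiv:2610.14764.

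Lorenz DA, Schöpfer F, Wenger S (2014) The linearized Bregman method via split feasibility problems: analysis and generalizations. SIAM J Imaging Sci 7.

Nutini J, Sepehry B, Laradji I, Schmidt M, Koepke H, Virani A (2016) Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. Proc UAI.

Schöpfer F, Lorenz DA (2019) Linear convergence of the randomized sparse Kaczmarz method. Math Program 173.

Shmalo Y (2026) Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.

Steinerberger S (2021) A weighted randomized Kaczmarz method for solving linear systems. Math Comp 90.

Strohmer T, Vershynin R (2009) A randomized Kaczmarz algorithm with exponential convergence. J Fourier Anal Appl 15.

Yuan Z, Zhang H, Wang H (2021) Sparse sampling Kaczmarz–Motzkin method with linear convergence. arXiv:2101.04807.

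Zhang L, Yuan Z, Wang H, Zhang H (2022) A weighted randomized sparse Kaczmarz method for solving linear systems. Comput Appl Math 41. arXiv:2306.06813.
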